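# Integration of Nearly Logconcave Functions: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a logconcave function $f$ in $\mathbb R^n$ can be evaluated only up to a factor $e^{\beta}$, with the errors chosen by an adversary. The known integration algorithms then take time exponential in $\beta$. We show that, given the centroid of $f$, the number $(\int f)^{1/n}$ can be computed to any fixed relative accuracy in time $\mathrm{poly}\cdot\exp(O^*(\beta^2/n))$, and that this exponent is optimal up to logarithmic factors. The polynomial range therefore extends from $\beta\approx\log n$ to $\beta\approx\sqrt n$. For a convex body, the membership oracle may be wrong in a boundary layer of relative width nearly $1/\sqrt n$. We show that sampling and optimization become intractable just above width $1/n$, and so does integration if no central point is given. With approximate separating hyperplanes there is no threshold: the log-volume of every convex body can be found in polynomial time, with error within a polylogarithmic factor of the uncertainty in the oracle.

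## 1 Introduction

Dyer, Frieze and Kannan [10] showed that the volume of a convex body can be approximated in randomized polynomial time, and Applegate and Kannan [1] extended this to logconcave functions. Lovász and Vempala [20] used hit-and-run and simulated annealing to treat sampling, rounding, integration and optimization together, and reduced the cost of integration to $O^*(n^4)$ evaluations. (The notation $O^*$ hides logarithmic factors and the dependence on the accuracy.) The cost now stands at $O^*(n^3)$ [7, 16, 18].

Behind these bounds is a broader question, raised at the start of [20]: which functions can be integrated or optimized in polynomial time? It is observed there that, for both problems, the known answer is the class of functions that can be sampled.

Consider functions that are within a factor $e^\beta$ of a logconcave one. Random walks handle them at an extra cost of $e^{O(\beta)}$ [1, 2], which is polynomial only for $\beta=O(\log n)$. For convex bodies, this corresponds to an oracle that locates the boundary with relative error about $1/n$. The restriction looks natural, since almost all of the volume lies in a layer of about this width. If the error is larger, then a typical point of the body lies where the oracle may say anything, and the adversary can build walls there that trap a random walk. For optimization, related barriers were proved by Singer and Vondrák [23] and by Risteski and Li [22]. For integration, we know of no earlier algorithm that passes this barrier for general convex bodies.

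We show that the barrier can be passed, and determine how far. The quantity we compute is $(\int f)^{1/n}$, which for a convex body is the volume radius up to normalization.

### 1.1 Computational model

Let $B$ be the unit ball, and let $\|x\|_K=\inf\{t>0:x\in tK\}$. An *approximate convex body* is given by

(AB1) numbers $r,R$ such that $rB\subseteq K\subseteq RB$;

(AB2) an oracle that answers YES if $\|x\|_K\le 1-\delta$ and NO if $\|x\|_K>1+\delta$. Its remaining answers form an arbitrary fixed measurable function of $x$.

We also consider a stronger oracle:

(AB2') given $x$, it returns a vector $g(x)$ with $\langle g(x),y\rangle\le\|y\|_K$ for all $y$, and $\langle g(x),x\rangle\ge(1-\delta)\|x\|_K$. It may use fresh randomness in each call.

Bisection produces such an oracle from any procedure that either certifies $x\in(1+\delta/2)K$ or separates $x$ from $K$.

An *approximate logconcave function* is given by

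(AF1) numbers $r,R$ such that the logconcave function $f$ vanishes outside $RB$ and satisfies $f\ge (r/R)^n\sup f>0$ on $rB$;

(AF2) an oracle for a measurable function $\tilde f$ with $e^{-\beta}f\le\tilde f\le e^\beta f$.

The two error parameters correspond through $\beta=n\delta$. Throughout, $\Lambda=\ln(10nR/r)$, and "poly" denotes a polynomial in $n$ and $R/r$. Time counts oracle calls and real arithmetic operations.

The *depth* of the origin is the least fraction of $\mathrm{vol}(K)$, or of $\int f$, in a halfspace whose boundary passes through the origin. A center of symmetry has depth $1/2$, and the centroid has depth at least $1/e$.

### 1.2 Results

Our main theorem needs much less than the centroid.

**Theorem 1.1** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/10$ and $1/n\le\delta\le\varepsilon^5/\Lambda^C$. Let $K$ be given by (AB1) and (AB2), and let the origin have depth at least $e^{-\varepsilon n/2}$. Then in time*

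$$\mathrm{poly}\cdot\exp\left(\Lambda^C\,\frac{n\delta^2}{\varepsilon^5}\right)$$

*we can compute a number that, with probability at least $3/4$, is within $\varepsilon n$ of $\ln\mathrm{vol}(K)$.*

**Corollary 1.2** *The same holds for $\ln\int f$, with $\delta=\beta/n$, if $f$ is given by (AF1) and (AF2) and the origin has depth at least $e^{-\varepsilon n/4}$.*

For fixed $\varepsilon$, the time is polynomial up to $\delta=n^{-1/2}/\Lambda^{O(1)}$. The next theorem shows that the exponent $n\delta^2$ is right and that the hypothesis on depth is needed. It also shows that sampling and optimization have exponent at least of order $n\delta$.

**Theorem 1.3** *There is an absolute constant $c>0$ such that the following holds for large $n$, $1/n\le\delta\le1/2$ and $\beta=n\delta$. Estimates are required to succeed with probability $3/4$.*

*(a) Let $2\le t\le n/40$. Estimating $\ln\mathrm{vol}(K)$ within $t$ from (AB2) takes at least $c\exp(c\min\{\beta^2/t,\beta\})$ queries, even for centered ellipsoids with $R/r=4$. The same holds for $\ln\int f$ and (AF2), with $f$ even.*

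*(b) Let $20\ln n\le\tau\le n/2$. If the depth is only known to be at least $e^{-\tau}$, estimating $\ln \mathrm{vol}(K)$ within $\tau/4$ from (AB2) takes at least $ce^{c\beta}$ queries. For $\tau=n/2$, this holds with $R/r=O(\sqrt n)$.*

*(c) Sampling from $K$ within total variation distance $1/4$, or estimating $\max_{x\in K}x_1$ within a factor $2$, takes at least $ce^{c\beta}$ queries to (AB2), even for centered ellipsoids with $R/r=n$.*

The proof of Theorem 1.1 is a reduction to the following result, which makes no assumption on depth.

**Theorem 1.4** *Let $K$ be given by (AB1) and (AB2'), and let $0<\varepsilon\le1$. In time polynomial in $n$, $R/r$ and $1/\varepsilon$, we can estimate $\ln\mathrm{vol}(K)$, with probability at least $9/10$, within*

$$\varepsilon+O\left(n\delta\,\ln^2\frac{10nR}{r\varepsilon}\right).$$

An error of order $n\delta$ is unavoidable here, since one oracle can serve for both $K$ and $(1-\delta)K$.

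**Remarks.** 1. Theorem 1.1 determines the threshold for the volume radius, but not the best error below the threshold. In polynomial time it gives error $O^*(n^{4/5}\beta^{2/5})$ in the log-volume, while Theorem 1.3(a) excludes error $o(\beta^2/\log n)$ when $\log n\ll\beta\le\sqrt n$. We do not close this gap.

2. Our bounds are polynomial in $R/r$, not in its logarithm, and we have not optimized the polynomials.

The proof has three steps.

- A Langevin walk that is pushed by valid separating hyperplanes cannot be trapped, even if the hyperplanes are not tight (Section 3). The analysis is that of Durmus, Majewski and Miasojedow [9], which was applied to inexact proximal maps in [11].
- These samples are too biased for annealing, which would turn a relative entropy error $\beta$ into an error of about $\sqrt{n\beta}$. We use instead the variational formula of Boué and Dupuis [5, 17], whose error is quadratic in the bias (Section 4). This formula has been used to estimate normalizing constants with learned drifts, for example in [24].
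- From (AB2) we construct an oracle (AB2') for another body of nearly the same volume (Section 5). Smoothing to obtain robust gradients appears in [22]. Here the main task is to find coordinates in which smoothing is cheap, although the oracle can hide the longest directions of the body. Our rounding is a tempered version of the $\ell$-position (see [8]), computed by stretching subspaces as in [15]. Its analysis rests on a theorem of Bizeul and Klartag [3].

## 2 Preliminaries

We write $Z$ for a standard Gaussian vector and $\gamma$ for its law. Differential entropy, relative entropy and quadratic Wasserstein distance are denoted by $H(\mu)$, $D(\mu\|\nu)$ and $W(\mu,\nu)$. For every convex body with the origin in its interior,

$$\int e^{-\|x\|_K}\,dx=n!\,\mathrm{vol}(K).$$

Under the corresponding probability measure, $\|x\|_K$ has the Gamma distribution with parameter $n$. If $K$ has centroid $0$, then so does this measure, and its covariance is $(n+1)(n+2)$ times that of $K$. In this case we also have $-K\subseteq nK$.

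We quote four known results.

**Lemma 2.1** *Let $\mu$ have a logconcave density with respect to a Gaussian of covariance $sI$, and let $m$ be its mean. Then:*

*(a) $\mathrm{Cov}(\mu)\preceq sI$, and $W(\nu,\mu)^2\le2sD(\nu\|\mu)$ for every $\nu$ (see [4]);*

*(b) $\mathsf E_\mu\,\phi(x-m)\le\mathsf E\,\phi(\sqrt sZ)$ for every convex $\phi$ [14];*

*(c) if $S_1,S_2,S_3$ partition $\mathbb R^n$ and $S_1,S_2$ are at distance at least $d$, where $d\le\sqrt s$, then $\mu(S_3)=\Omega(d/\sqrt s)\min\{\mu(S_1),\mu(S_2)\}$ (see [7]).*

**Lemma 2.2 ([9])** *Let $\mu,\nu$ have finite second moments, let $H(\nu)$ be finite, and put $\mu^+=\mu*N(0,2\eta I)$. Then*

$$W(\mu^+,\nu)^2\le W(\mu,\nu)^2-2\eta\,\big(H(\nu)-H(\mu^+)\big).$$

**Lemma 2.3 ([12, 21])** *Let $X$ have a logconcave density $\phi$ in $\mathbb R^d$. Then $\mathsf E\ln(\sup\phi/\phi(X))\le d$, and every halfspace containing $\mathsf EX$ has probability at least $1/e$.*

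**Theorem 2.4 ([3])** *There is a bound $L=L(n)\ge1$, polynomial in $\ln(10n)$, such that $\mathsf E\|Z\|_K\le L$ whenever the uniform distribution on the convex body $K$ has mean $0$ and covariance $I$. No symmetry is assumed.*

We also use the following smoothing. For a convex $G$-Lipschitz function $V\ge0$, let

$$u_s(y)=-\ln\mathsf E\,e^{-V(y+\sqrt sZ)},$$

and let $\pi_{s,y}$ have density proportional to $e^{-V(x)-|x-y|^2/2s}$. The function $u_s$ is nonnegative and $G$-Lipschitz, and it is convex by Prékopa's theorem. Differentiation gives

$$\nabla u_s(y)=\frac{y-\mathsf E_{\pi_{s,y}}x}{s},\qquad \nabla^2u_s\preceq\frac Is. \tag{1}$$

Directly from the definitions,

$$\mathsf E_\mu V+D(\mu\|N(y,sI))=u_s(y)+D(\mu\|\pi_{s,y}). \tag{2}$$

A supporting plane of $V$ at $y$, and Jensen's inequality, give

$$V-G^2s/2\le u_s\le V+G\sqrt{ns}. \tag{3}$$

Smoothing $u_s$ with parameter $h$ gives $u_{s+h}$.

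From now on we scale so that $r=1$, and $V$ denotes $\|\cdot\|_K$. Thus $V$ is $1$-Lipschitz and $V(x)\ge|x|/R$.

## 3 Sampling with approximate separation

In this section and the next we use (AB2') with $\delta\le1/2$. Its answers satisfy $|g(x)|\le1$.

**Lemma 3.1** *Given $s,\zeta>0$ and $y$, we can sample, in time polynomial in $n,s,1/s$ and $1/\zeta$, from a distribution $\mu$ with*

$$D(\mu\|\pi_{s,y})\le2\delta\,u_s(y)+\zeta,\qquad \mathsf E_\mu|x-y|^2\le2s^2+4ns.$$

**Proof.** Write $\pi=\pi_{s,y}$, $Q(x)=|x-y|^2/2s$ and $b(x)=g(x)+\nabla Q(x)$. Fix $\eta\le s$. Starting from $x_1'=y$, set

$$x_j=x_j'+\sqrt{2\eta}\,Z_j,\qquad x'_{j+1}=x_j-\eta\, b(x_j).$$

Let $\mu_j$ and $\mu'_j$ be the laws of these points. Unrolling the recursion expresses $x_j-y$ as a vector of length at most $s$ plus a centered Gaussian of covariance at most $2sI$. This gives the second moment bound, and also $\mathsf E|b(x_j)|^2\le6+8n/s$.

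By (AB2') and the convexity of $Q$, for all $x$ and $w$,

$$\langle b(x),x-w\rangle\ge(1-\delta)V(x)+Q(x)-V(w)-Q(w).$$

Couple $x_j$ optimally with $w\sim\pi$ and expand $|x'_{j+1}-w|^2$. We get

$$W(\mu'_{j+1},\pi)^2\le W(\mu_j,\pi)^2-2\eta\big[\mathsf E_{\mu_j}((1-\delta)V+Q)-\mathsf E_\pi(V+Q)\big]+\eta^2(6+8n/s).$$

The functional $\mathsf E_\mu(V+Q)-H(\mu)$ exceeds its value at $\pi$ by $D(\mu\|\pi)$. So adding Lemma 2.2 for $\mu_j'$ gives

$$2\eta\big[D(\mu_j\|\pi)-\delta\,\mathsf E_{\mu_j}V\big]\le W(\mu'_j,\pi)^2-W(\mu'_{j+1},\pi)^2+\eta^2(6+8n/s).$$

By (1) and Lemma 2.1, $W(\mu_1',\pi)^2\le s^2+ns$. Let $\mu$ be the average of $\mu_1,\dots,\mu_N$. Choose $\eta$ small and then $N$ large, both within polynomial bounds. Summing over $j$ and using the convexity of relative entropy, we obtain

$$D(\mu\|\pi)\le\delta\,\mathsf E_\mu V+\zeta/2.$$

By (2), $\mathsf E_\mu V\le u_s(y)+D(\mu\|\pi)$. Substituting this proves the lemma. □

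**Corollary 3.2** *Within the same time bound we can compute a random vector $v$ with $|v|\le1$ and*

$$\mathsf E|v+\nabla u_s(y)|^2\le\frac{4\delta\,u_s(y)+3\zeta}{s}.$$

**Proof.** By Lemma 2.1(a), the means of $\mu$ and $\pi_{s,y}$ are at squared distance at most $2s(2\delta u_s(y)+\zeta)$. Average $(x-y)/s$ over enough independent samples to make the variance at most $\zeta/s$, and use (1). Projecting the result onto $B$ does not increase the error. □

## 4 Integration

The algorithm steers a Gaussian random walk toward the body and records the cost of steering. No rule has expected cost below the smoothed value $u_S(0)$, and the rule supplied by Corollary 3.2 nearly attains it.

In this section, put $\ell=\ln(10nR/\varepsilon)$ and $\zeta=c\varepsilon/\ell$, where $c$ is a small absolute constant.

**Integration algorithm:**

I0. Set $j_0=\lceil n^2/\zeta\rceil$, $h=\zeta^2/(nj_0)$, $m=\lceil n^2R^2/(\zeta h)\rceil$ and $S=mh$.

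I1. Start at $Y_m=0$. For $j=m-1,\dots,j_0$, obtain $v_j$ from Corollary 3.2 with $s=jh$ and $y=Y_{j+1}$, and set

$$Y_j=Y_{j+1}+hv_j+\sqrt h\,Z_j.$$

I2. Record the cost $X=\langle g(Y_{j_0}),Y_{j_0}\rangle+\frac h2\sum_j|v_j|^2$.

I3. Average $X$ over polynomially many independent runs to get $\bar X$. Return $\frac n2\ln(2\pi S)-\ln n!-\bar X$.

**Lemma 4.1** *Let $s=jh$, $|v|\le1$ and $q=\nabla u_s(y)$. Then*

$$0\le\mathsf E\,u_s(y+hv+\sqrt hZ)+\frac h2|v|^2-u_{s+h}(y)\le\frac h2|v+q|^2+\frac{4\sqrt{nh}}j+\frac{4n^2}{j^2}.$$

**Proof.** The first inequality is (2), applied to the function $u_s$, the parameter $h$ and the law $N(y+hv,hI)$.

For the second, let $\phi(w)=u_s(y+w)-u_s(y)-\langle q,w\rangle$. By (1), we have $0\le\phi(w)\le|w|^2/2s$ and $|\nabla\phi(w)|\le|w|/s$. Put $w=\sqrt hZ-hq$. Completing the square gives

$$u_{s+h}(y)=u_s(y)-\frac h2|q|^2-\ln\mathsf Ee^{-\phi(w)}\ge u_s(y)-\frac h2|q|^2+\mathsf E\phi(w)-\frac12\mathsf E\phi(w)^2.$$

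So the middle expression in the lemma is at most

$$\frac h2|v+q|^2+\mathsf E\big[\phi(\sqrt hZ+hv)-\phi(w)\big]+\frac12\mathsf E\phi(w)^2.$$

The two arguments of $\phi$ are within $2h$ of each other, and both have length at most $\sqrt h(|Z|+1)$. Hence the last two terms are at most $4h\sqrt{nh}/s$ and $4n^2h^2/s^2$. □

**Proof of Theorem 1.4.** If $\delta\ell>1/2$, return $\ln\mathrm{vol}(B)$, whose error is at most $n\ln R=O(n\delta\ell^2)$. So assume $\delta\ell\le1/2$.

Under the density proportional to $e^{-V}$, we have $\mathsf E|x|^2\le2n^2R^2$. Jensen's inequality therefore gives

$$0\le u_S(0)-\Big[\frac n2\ln(2\pi S)-\ln(n!\,\mathrm{vol}(K))\Big]\le\zeta. \tag{4}$$

In particular, $u_S(0)=O(n\ell)$. Define

$$c_j=\mathsf E\Big[u_{jh}(Y_j)+\frac h2\sum_{i\ge j}|v_i|^2\Big],\qquad\text{so that } c_m=u_S(0).$$

By (3), $u_{jh}\le u_{(j+1)h}+h/2$. Lemma 4.1 and Corollary 3.2 now give

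$$0\le c_j-c_{j+1}\le\frac{2\delta\,c_{j+1}+O(\zeta)}j+\frac{4n^2}{j^2}.$$

Over the range $j_0\le j<m$, we have $\sum1/j=O(\ell)$ and $\sum n^2/j^2=O(\zeta)$. Consequently

$$u_S(0)\le c_{j_0}\le e^{O(\delta\ell)}\big(u_S(0)+O(\zeta\ell)\big)\le u_S(0)+O(n\delta\ell^2+\zeta\ell).$$

By (3), $|u_{j_0h}-V|\le\zeta$. Together with (AB2'), this shows that $|\mathsf EX-c_{j_0}|\le\delta c_{j_0}+2\zeta$.

Finally, $X$ has polynomially bounded variance, since $|v_j|\le1$ and $|g|\le 1$. So polynomially many runs give $|\bar X-\mathsf EX|\le\zeta$ with probability $9/10$. The theorem follows from (4). □

## 5 Rounding and smoothing

We return to (AB2), under the hypotheses of Theorem 1.1. When $C$ is large, these force $n$ and $\Lambda$ to exceed any given constant. Bisection along rays gives a function $\tilde V$ with $|\tilde V-V|\le2\delta V$. Set

$$\alpha=\frac{\varepsilon}{\Lambda^4},\qquad k=\Big\lceil\frac{\varepsilon n}{\Lambda^2}\Big\rceil,\qquad \rho=\frac{400Ln}{\alpha\sqrt k},\qquad \lambda=\frac{10^7L^2n\delta}{\alpha^4k},$$

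and

$$p=\lambda n\delta=\frac{\lambda^2\alpha^4k}{10^7L^2}. \tag{5}$$

For large $C$ we have $\Lambda^2/n\le\lambda\le1$ and $\alpha n\ge1$. Also $p\le\Lambda^{O(1)}n\delta^2/\varepsilon^5$. The running time will be $\mathrm{poly}\cdot e^{O(p)}$.

For an invertible matrix $T$, let $V_T(x)=V(Tx)$. We smooth this function at the high temperature $1/\lambda$:

$$U_T(y)=-\frac1\lambda\ln\mathsf E\,e^{-\lambda V_T(y+Z)}.$$

Let $\mu_y$ be the probability measure proportional to $e^{-\lambda V_T(y+z)}\gamma(dz)$. By Section 2, $U_T$ is convex and $\|T\|$-Lipschitz, with

$$\nabla U_T(y)=-\frac1\lambda\mathsf E_{\mu_y}z,\qquad \nabla^2U_T\preceq\frac I\lambda. \tag{6}$$

### 5.1 Sampling at high temperature

At this temperature, the walls built by the adversary have height only $O(p)$. We can therefore use a perturbation argument as in [1, 2], taking some care because the error in $\tilde V$ is unbounded.

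**Lemma 5.1** *Suppose that $\|T\|,|y|\le\mathrm{poly}$ and $U_T(y)\le2n$. There is a distribution $\nu$ with $W(\nu,\mu_y)\le8\sqrt p$ whose first and second moments can be estimated in time $\mathrm{poly}\cdot e^{O(p)}$, with any prescribed inverse polynomial error and failure probability.*

**Proof.** For $0\le\theta\le1$, let $F_\theta(z)=\theta V_T(y+z)$. Let $F'_\theta(z)$ equal $\theta\tilde V(T(y+z))$ where $F_\theta(z)\le8n$, and $F_\theta(z)$ elsewhere. Then $\lambda|F_\theta-F_\theta'|\le16p$.

Let $\mu^\theta$ and $\nu^\theta$ be proportional to $e^{-\lambda F_\theta}\gamma$ and $e^{-\lambda F'_\theta}\gamma$. Their densities differ by a factor of at most $e^{32p}$. We take $\nu=\nu^1$. Lemma 2.1(a) gives $W(\nu,\mu_y)^2\le64p$.

*The walk.* Consider the Metropolis walk with proposal $z\mapsto\sqrt{1-\eta^2}\,z+\eta Z$, which is reversible for $\gamma$ [6]. Since $F_\theta$ is convex and nonnegative, a proposal increases it by at most $\|T\|(\eta^2|y|+\eta|Z|)$. Choose $\eta=1/\mathrm{poly}$ so that this is at most $0.01$ whenever $|Z|\le5\sqrt n$, an event of probability at least $1-e^{-8n}$.

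The walk for $\mu^\theta$ then accepts with probability at least $0.98$ from every point. Its one-step distributions from points at distance at most $\eta/2$ are within total variation distance $1/2$. By Lemma 2.1(c) and the standard conductance argument [19], its lazy version has spectral gap $\Omega(\eta^2)$.

In a Metropolis Dirichlet form, the weight of a pair of points is the smaller of their two unnormalized weights. Replacing $F_\theta$ by $F'_\theta$ thus changes the unnormalized Dirichlet form and variance by factors of at most $e^{16p}$. So the lazy walk for $\nu^\theta$ has gap $\Omega(\eta^2e^{-32p})$.

*Warm starts.* Let $E_\theta=\{F_\theta>7n\}\cup\{|z|>5\sqrt n\}$. The normalizing constant of $\mu^\theta$ is at least $e^{-\lambda U_T(y)}\ge e^{-2\lambda n}$. Hence

$$\nu^\theta(E_\theta)\le2e^{32p-5\lambda n}. \tag{7}$$

Start from $\nu^0=\gamma$ and raise $\theta$ to $1$ in increments of at most $1/(\|T\|(|y|+5\sqrt n))$. For consecutive values $\theta<\theta'$, we have $d\nu^\theta/d\nu^{\theta'}\le e^{64p+1}$ outside $E_\theta$. So $\mathrm{poly}\cdot e^{O(p)}$ steps per phase give any inverse polynomial total variation error.

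*Implementation.* We run the walks with $\theta\tilde V(T(y+z))$ in place of $F_\theta'$. This makes no difference unless a walk visits $E_\theta$ or draws a vector with $|Z|>5\sqrt n$. Bounds on the density with respect to the stationary law are preserved by the walk. So by (7), these events add at most $\mathrm{poly}\cdot e^{O(p)-5\lambda n}$ to the error. This is negligible, because $p=\delta\lambda n$ and $\lambda n\ge\Lambda^2$.

Finally, $d\nu/d\gamma\le e^{3n}$, so $\nu$ has polynomially bounded fourth moments. Polynomially many independent samples therefore suffice. □

We use this lemma polynomially many times, and assume below that all of its estimates succeed.

### 5.2 Rounding

We look for a matrix $T$ for which $U_T(0)$ is small, and which cannot be enlarged cheaply on any $k$-dimensional subspace. Put $R_1=n^3R$ and

$$A(T)=\frac1\lambda\big(I-\mathsf E_{\mu_0}zz^{\top}\big)+\frac{3\,T^{\top}T}{R_1^2}.$$

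**Rounding algorithm:**

R0. Set $T=I/n$ and $\kappa=\lambda\alpha/16$.

R1. Compute an estimate $\hat A$ of $A(T)$, using the moments from Lemma 5.1 in place of those of $\mu_0$. Let $P$ be the orthogonal projection onto $k$ eigenvectors of $\hat A$ with the smallest eigenvalues.

R2. If $\mathrm{tr}(P\hat A)\le\alpha k/4$, replace $T$ by $T(I+(e^\kappa-1)P)$ and go to R1. Otherwise return $T$.

**Lemma 5.2** *The algorithm stops after polynomially many steps. Its output satisfies*

$$U_T(0)=O(\alpha n\Lambda),\qquad \|T\|_F\le R_1\sqrt n,\qquad\|T^{-1}\|\le n,$$

*and $A(T)$ has fewer than $k$ eigenvalues below $\alpha/8$.*

**Proof.** Let $\Psi(T)=U_T(0)+\|T\|_F^2/R_1^2$. We prove by induction that

$$\Psi(T)\le2+\frac\alpha2\ln\det(nT). \tag{8}$$

This holds at the start. The arithmetic-geometric mean inequality gives $\ln\det(nT)\le\frac n2\ln(nR_1^2\Psi(T))$. So (8) implies

$$\Psi(T)=O(\alpha n\Lambda),\qquad \ln\det(nT)=O(n\Lambda).$$

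In particular $\Psi(T)\le k/2$, and Lemma 5.1 applies at $y=0$.

Let $m$ be the mean of $\mu_0$. We have $D(\mu_0\|\gamma)\le\lambda U_T(0)$, so Lemma 2.1(a) gives $|m|^2\le k$. Thus every orthogonal projection $P$ of rank $k$ satisfies $\mathsf E_{\mu_0}|Pz|^2\le2k$. By Lemma 5.1 and (5),

$$\big|\mathsf E_\nu|Pz|^2-\mathsf E_{\mu_0}|Pz|^2\big|\le16\sqrt{2kp}+64p\le\frac{\lambda\alpha k}{20}.$$

Including the sampling error, we get for all such $P$ that

$$|\mathrm{tr}\,P(\hat A-A(T))|\le\alpha k/8. \tag{9}$$

Suppose that R2 replaces $T$ by $T'$. The density of $(I+(e^\kappa-1)P)Z$ with respect to $\gamma$ is

$$\exp\Big(-k\kappa+\tfrac12(1-e^{-2\kappa})|Pz|^2\Big).$$

Since $\frac12(1-e^{-2\kappa})\ge\kappa(1-\kappa)$, Jensen's inequality under $\mu_0$ gives

$$U_{T'}(0)-U_T(0)\le\frac\kappa\lambda\big(k-\mathsf E_{\mu_0}|Pz|^2\big)+\frac{2k\kappa^2}\lambda.$$

Also $\|T'\|_F^2-\|T\|_F^2\le3\kappa\,\mathrm{tr}(PT^{\top}T)$. By (9),

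$$\Psi(T')-\Psi(T)\le\kappa\,\mathrm{tr}(PA(T))+\frac{\alpha k\kappa}8\le\frac{\alpha k\kappa}2.$$

The log-determinant increases by $k\kappa$. This proves (8), and bounds the number of steps by $O(n\Lambda/k\kappa)$.

The matrix $TT^{\top}$ only increases, so $\|T^{-1}\|\le n$. At termination, (9) shows that the $k$ smallest eigenvalues of $A(T)$ have sum greater than $\alpha k/8$. □

Fix this $T$, write $U=U_T$, and let

$$K_1=\{V_T\le n\}=nT^{-1}K.$$

The body $K_1$ may still be very long in some directions. The next lemma says that we can cut them off. This is where depth is used.

**Lemma 5.3** *If the origin has depth at least $e^{-\tau}$, where $\tau\le\varepsilon n/2$, then*

$$\mathrm{vol}(K_1\cap\rho B)\ge e^{-\tau-O(k\Lambda)}\,\mathrm{vol}(K_1).$$

**Proof.** *Centering.* Let $\xi$ minimize $\int e^{-V(x)+\langle\xi,x\rangle}dx$. This is the Santaló point of the polar body of $K$, so $|\xi|\le1$. The function $V^*=V-\langle\xi,\cdot\rangle$ is the gauge of a convex body with centroid $0$. Integrating only over the halfspace $\langle\xi,x\rangle\ge0$ gives

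$$\int e^{-V^*}\ge e^{-\tau}\int e^{-V}. \tag{10}$$

We have $V^*(-x)\le nV^*(x)$ and $V^*(x)+V^*(-x)\ge2|x|/R$. Therefore

$$|x|\le nR\,V^*(x). \tag{11}$$

Let $X$ have density proportional to $e^{-V^*(Tx)}$. Let $\Sigma$ be its covariance, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$. Since $V-V^*$ is linear, Theorem 2.4 gives

$$\mathsf E\,V_T(\Sigma^{1/2}Z)\le(n+2)L. \tag{12}$$

*Few directions are long.* Let $m$ be the mean of $\mu_0$. Integration by parts and Lemma 2.1(a) give

$$M_0:=\mathsf E_{\mu_0}\big[\nabla V_T(z)(z-m)^{\top}\big]=\frac1\lambda\big(I-\mathrm{Cov}(\mu_0)\big)\succeq0.$$

As $V_T$ is a gauge, $\langle\nabla V_T(z),w\rangle\le V_T(w)$ for all $w$. By Lemma 2.1(b) and (12),

$$\mathrm{tr}(M_0\Sigma^{1/2})\le\mathsf E_{\mu_0}V_T\big(\Sigma^{1/2}(z-m)\big)\le2Ln.$$

Put $M=M_0+3T^{\top}T/R_1^2$. By (11), $\|T\Sigma^{1/2}\|_F\le2n^2R$, and so

$$\mathrm{tr}(M\Sigma^{1/2})\le2Ln+3\|T\|_F\|T\Sigma^{1/2}\|_F/R_1^2\le3Ln.$$

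Now $M\succeq0$ and $M\succeq A(T)$. By Lemma 5.2, $M$ dominates $\alpha/8$ times a projection of rank $n-k+1$. It follows that $\sum_{j\ge k}\sigma_j\le24Ln/\alpha$, and hence

$$\sum_{j>2k}\sigma_j^2\le\frac1k\Big(\frac{24Ln}\alpha\Big)^2. \tag{13}$$

*Cutting off the long directions.* Let $E$ be spanned by $T^{\top}\xi$ and the first $2k$ eigenvectors of $\Sigma$, and let $d\le2k+1$ be its dimension. Consider the convex set

$$Q=\{x:\ |P_{E^\perp}x|\le\rho/4,\ V^*(Tx)\le2n\}.$$

By (13), Markov's inequality and the Gamma tail bound, $\mathsf P(X\in Q)\ge0.9$. Let $\phi$ be the density of $P_EX$ conditioned on $X\in Q$. It is logconcave, and by (11) it is supported in the ball of radius $2n^3R$. By Lemma 2.3, it gives mass at least $1/e-0.1\ge1/4$ to every halfspace of $E$ through the origin.

The convex set $\{\phi>\phi(0)\}$ misses the origin, so its complement has mass at least $1/4$. Lemma 2.3 and Markov's inequality give $\phi(0)\ge e^{-4d}\sup\phi$. By logconcavity, $\phi(\theta w)\ge e^{-4d}\phi(w)$ for $0\le\theta\le1$. So the ball of radius $2\theta n^3R$ has mass at least $(\theta/e^4)^d$.

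Choose $\theta=1/\mathrm{poly}$ to make this radius $1/(1+\|T\|)$. With probability $e^{-O(k\Lambda)}$, we then have both $|X|\le\rho/2$ and $|\langle\xi,TX\rangle|\le1$. Together with (10), this gives

$$\int_{(\rho/2)B}e^{-V_T}\ge e^{-\tau-O(k\Lambda)}\int e^{-V_T}. \tag{14}$$

*From the integral to the volume.* Integrating over level sets, we have

$$\frac{\int_{(\rho/2)B}e^{-V_T}}{\int e^{-V_T}}=\int_0^\infty\frac{t^ne^{-t}}{n!}\cdot\frac{\mathrm{vol}\big(K_1\cap\frac{n\rho}{2t}B\big)}{\mathrm{vol}(K_1)}\,dt\le e^{-n/6}+\frac{\mathrm{vol}(K_1\cap\rho B)}{\mathrm{vol}(K_1)},$$

where the first term accounts for $t\le n/2$. Since $\tau+O(k\Lambda)\le n/10$, the lemma follows from (14). □

### 5.3 A separation oracle for the smoothed body

Define the convex body

$$K_2=\{y\in\rho B:\ U(y)\le n\},$$

and put $\Delta=U(0)+4\alpha n=O(\alpha n\Lambda)$. The algorithm can use the known upper bound from Lemma 5.2 in place of $U(0)$.

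**Lemma 5.4** *We have $(1-\Delta/n)(K_1\cap\rho B)\subseteq K_2$ and $\mathrm{vol}(K_2)\le3\sqrt n\,\mathrm{vol}(K_1)$.*

**Proof.** The subadditivity of $V_T$ gives $U\le V_T+U(0)$, which proves the inclusion. Since $\lambda\le1$, Jensen's inequality gives $e^{-U(y)}\le\mathsf Ee^{-V_T(y+Z)}$. Therefore

$$\mathrm{vol}(K_2)\le e^n\int e^{-U}\le e^n\int e^{-V_T}=\frac{e^nn!}{n^n}\,\mathrm{vol}(K_1).\qquad\square$$

**Lemma 5.5** *An oracle (AB2') for $K_2$, with error parameter $7\Delta/n$, can be implemented in time $\mathrm{poly}\cdot e^{O(p)}$ per call, with any inverse polynomial failure probability.*

**Proof.** By (5), (6) and Lemma 5.1, at every $y\in\rho B$ with $U(y)\le2n$ we can compute a vector $q(y)$ such that

$$|q(y)-\nabla U(y)|\le\frac{9\sqrt p}\lambda\le\frac{2\alpha n}\rho. \tag{15}$$

Given a query, walk from the origin along its ray in steps of length $1/\mathrm{poly}$. Keep a Riemann sum $\hat U$ for the integral of $q$ along the ray. Stop at the first point $y$ where $\hat U\ge n$ or $|y|=\rho$.

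By (6), we may choose the steps so that $U$ changes by at most $1$ per step, and the total discretization error is at most $1$. By induction along the ray, $|\hat U-U|\le\Delta$ and $U\le n+2\Delta\le2n$ at every point visited. Convexity then gives

$$(1-3\Delta/n)\,y\in K_2. \tag{16}$$

If $|y|=\rho$, return $g=y/\rho^2$. Otherwise $U(y)\ge n-\Delta$. By convexity and (15), every $x\in K_2$ satisfies

$$\langle q(y),x-y\rangle\le U(x)-U(y)+4\alpha n\le2\Delta.$$

Moreover, $\langle q(y),y\rangle\ge U(y)-U(0)-2\alpha n\ge n/2$. Return

$$g=\frac{q(y)}{\langle q(y),y\rangle+2\Delta}.$$

In both cases $\langle g,x\rangle\le1$ on $K_2$, and $\langle g,y\rangle\ge1-4\Delta/n$. By (16), $\langle g,y\rangle\ge(1-7\Delta/n)\|y\|_{K_2}$. The same inequality holds on the whole ray. □

**Proof of Theorem 1.1.** Run the rounding algorithm. By Lemmas 5.2 and 5.4, $K_2$ lies between known balls whose radii have polynomial ratio. Apply Theorem 1.4 to $K_2$, with accuracy parameter $1$ and the oracle of Lemma 5.5. With high probability, this oracle agrees throughout the run with one that never fails. We obtain $\ln\mathrm{vol}(K_2)$ within $O(\Delta\Lambda^2)$.

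By Lemmas 5.3 and 5.4, the result differs from $\ln\mathrm{vol}(K_1)$ by at most

$$\frac{\varepsilon n}2+O(k\Lambda+\Delta\Lambda^2)=\frac{\varepsilon n}2+O\Big(\frac{\varepsilon n}\Lambda\Big)\le\varepsilon n.$$

Adding $\ln\det(T/n)$ gives the estimate for $K$. The total time is $\mathrm{poly}\cdot e^{O(p)}$. □

### 5.4 From functions to bodies

**Proof of Corollary 1.2.** The function $f^{-1/n}$ is convex. Therefore $\inf_{t>0}f(tx)^{-1/n}/t$ is convex and positively homogeneous, and so it is the gauge of a convex body $K_f$. For a unit vector $w$, let $\phi(t)=t^nf(tw)$. The radius of $K_f$ in direction $w$ is $(\sup\phi)^{1/n}$.

By (AF1), the supremum may be taken over $r^2/R\le t\le R$. By (AF1) and logconcavity, for $0\le\kappa\le1/(n\Lambda)$,

$$\phi((1-\kappa)t)\ge(1-\kappa)^n(r/R)^{n\kappa}\phi(t)=\Omega(\phi(t)).$$

So evaluating $\tilde f$ on a geometric grid of polynomial size determines $\sup\phi$ within a factor $e^{\beta+O(1)}$. This gives an oracle (AB2) for $K_f$ with error $O(\beta/n)$. The value $\tilde f(0)$ and (AF1) give inner and outer radii with polynomial ratio.

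The same inequality, and the bound $\phi(t)\le t^n\sup f$ for $t\le r^2/R$, show that

$$\Omega(1/\Lambda)\sup\phi\le n\int_0^\infty\phi(t)\,\frac{dt}t\le O(n\Lambda)\sup\phi.$$

In polar coordinates, it follows that the integral of $f$ and the volume of $K_f$ in any cone with apex $0$ agree within a factor $O(n\Lambda)$. Thus the logarithms of the total mass and of the depth change by $O(\Lambda)$. Apply Theorem 1.1 to $K_f$ with accuracy $2\varepsilon/3$, increasing $C$ if necessary. □

## 6 Lower bounds

We hide a random body behind the unit ball by concentration of measure, in the manner of [22, 23].

For a body $K$, take the oracle that gives the exact answer for $B$ whenever (AB2) permits, and the true answer otherwise. It can differ from the oracle for $B$ at $x$ only if

$$\big|\,\|x\|_K-|x|\,\big|>\delta|x|. \tag{17}$$

Suppose that $K$ is random, and that (17) has probability at most $q$ for each fixed $x$. Fix the coins of an algorithm making $N$ queries, and follow its run on $B$. Its run on $K$ is identical with probability at least $1-Nq$. If the correct outputs for $B$ and $K$ are incompatible, it follows that $N=\Omega(1/q)$.

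**Proof of Theorem 1.3.** (a) Let $j=\lceil15t\rceil$. Let $A$ be a uniformly rotated symmetric matrix with $j$ eigenvalues $1/2$, with $j$ eigenvalues $3/2$, and with the rest equal to $1$. Let $K=\{x:x^{\top}Ax\le1\}$.

For a fixed unit vector $x$, the number $x^{\top}Ax-1$ has the law of

$$\sum_{i\le j}\frac{Z_i^2-Z_{j+i}^2}{2|Z|^2}.$$

Apply Bernstein's inequality to the numerator, and use $\mathsf P(|Z|^2<n/2)\le e^{-n/16}$. This gives $q\le3\exp(-c\min\{\beta^2/j,\beta\})$. The log-volumes of $K$ and $B$ differ by $\frac j2\ln\frac43>2t$.

For functions, use $f_A(x)=e^{-nx^{\top}Ax}$ restricted to $2B$. It satisfies (AF1) with $r=1/2$ and $R=2$. The oracle may return $f_I(x)$ unless $|x^{\top}Ax/|x|^2-1|>\beta/4n$, so the same bound on $q$ holds. The restriction keeps at least $5/6$ of each Gaussian integral, by Markov's inequality. Hence the logarithms of the integrals differ by at least $\frac j2\ln\frac43-\ln\frac65>2t$.

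(b) Let $w$ be a random unit vector, and write $x=x_ww+x_\perp$. Define $a\in(1/n,1)$ by $(1+a)^n=e^{\tau-1}$, and put $s=a\sqrt\delta/2$. Let $K$ be the cone

$$K=\{x:\ |x_\perp|\le1+sx_w\le1+a\}.$$

Its gauge is $\max\{|x_\perp|-sx_w,\ sx_w/a\}$. If $|x_w|\le\sqrt\delta|x|/2$, then (17) fails. Hence $q\le2e^{-\beta/8}$.

The volume of $K$ is $(1+a)^n/(ns)$ times the volume of the $(n-1)$-dimensional unit ball. So its log-volume exceeds that of $B$ by at least $\tau-1-\ln n>\tau/2$.

Shrinking $K$ toward its apex by the factor $(n+1)/(n(1+a))$ gives a cone inside $K$ with centroid $0$. This cone has at least a fraction $(1+a)^{-n}$ of the volume of $K$. By Grünbaum's inequality [13], the origin has depth at least $e^{-\tau}$ in $K$. Finally, $R/r=O(1/s)$, which is $O(\sqrt n)$ when $\tau=n/2$.

(c) Let $K$ be the ellipsoid with semiaxis $n$ in a random direction $w$ and all other semiaxes equal to $1$. Then (17) requires $x_w^2>\delta|x|^2$, so $q\le2e^{-\beta/2}$. With probability $1-o(1)$, we have $\max_{x\in K}x_1\ge n|w_1|>4$, while the maximum over $B$ is $1$. Also, only a fraction $1/n$ of the volume of $K$ lies in $B$. So an algorithm for either task distinguishes $K$ from $B$ with constant advantage. □
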